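# Globally Optimal Externally Constrained Reinforcement Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In externally constrained reinforcement learning, a policy is optimized in one MDP while its value in a second MDP must stay in a given interval. Kazari & Dán proved that a log-barrier method approaches a KKT point of this problem. We give a polynomial-time algorithm that finds a feasible, *globally* $\epsilon$-optimal policy and executes only feasible policies. With $S$ states, $A$ actions, effective horizon $H$, initial feasibility margin $\zeta$ and normalized accuracy $\epsilon\le\sqrt\zeta$, it uses

$$\tilde O\Big(\frac{HSA}{\zeta^2\epsilon^2}+\frac{HS^2A}{\zeta\,\epsilon^2}\Big)$$

transitions. We prove that both terms are necessary up to logarithmic factors, even with a generative model. The output policy has finite memory, and we show that the problem is NP-hard without memory. For a fixed smooth parameterization, we reduce the number of episodes needed for an $\epsilon$-KKT point from $\tilde O(\epsilon^{-7})$ to $\tilde O(S^2A\epsilon^{-2})$.

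## 1 Introduction

A team of agents can be made robust by training it against adversaries of different strengths. Kazari & Dán, henceforth KD, measure the strength of an adversary by its effect on a reference team. They then seek the adversary of a given strength that most harms the current team. The two teams induce different MDPs, so the objective and the constraint have different transition kernels. KD call this *externally constrained RL*. Their main convergence result, Proposition 4.2, states that a stochastic log-barrier method finds a point with barrier gradient at most $\epsilon$, which approaches a KKT point as the barrier weight $\lambda$ vanishes. This guarantee has three limitations.

First, it is local. Their outer training loop calls for a best response, and a KKT point need not be one.

Second, it requires the constraint gradient to stay away from zero near the boundary.

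Third, it is expensive. With slacks of order $\lambda$, their equations (52) and (59) amount to $\tilde O(\epsilon^{-4}\lambda^{-3})$ episodes. This is $\tilde O(\epsilon^{-7})$ for an $\epsilon$-KKT point.

We address these limitations in the same setting of finite MDPs. Our contributions are the following.

(1) We solve the problem globally in polynomial time, assuming only a strictly feasible initial policy (Theorem 4.1).

(2) We prove a lower bound that matches our sample complexity simultaneously in $S$, $A$, $H$, $\zeta$ and $\epsilon$, up to logarithmic factors (Theorem 5.1).

(3) Under KD's assumptions on the parameterization, we obtain their barrier guarantee from $\tilde O(S^2A\epsilon^{-2}\lambda^{-2})$ episodes, and an $\epsilon$-KKT point from $\tilde O(S^2A\epsilon^{-2})$ episodes (Theorem 4.2).

Our algorithms are model based. Unlike the bound of KD, ours depend on $S$ and $A$. For global optimality, Theorem 5.1 shows that this dependence is unavoidable.

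**Related Work:** KD build on the $\tilde O(\epsilon^{-7})$ method of Usmanova et al. (2024), which Usmanova & Levy (2025) improve to $\tilde O(\epsilon^{-6})$ for one smooth constraint. For nonconvex problems, both guarantees are local. When the two kernels coincide, the minimax rate for a feasible, globally near-optimal policy is our first term alone (Vaswani et al., 2022; see Liu et al., 2026, for the online case). An external constraint therefore costs a further factor of order $1+S\zeta$.

Kwon et al. (2021) and Zhou et al. (2023) learn one policy for several MDPs, without constraints and with a planning oracle. Huang et al. (2023) study safe reward-free exploration in one MDP. Estimating all values to accuracy $\epsilon\zeta$ at the $S^2A$ rates of these works would cost at least order $HS^2A/(\zeta\epsilon)^2$. Our rate is smaller by a factor of order $\min\{S,1/\zeta\}$. Appendix A credits the techniques we borrow.

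## 2 Model and Problem Formulation

### 2.1 Externally Constrained RL Model

Two unknown MDPs, $\mathrm{MDP}_0$ and $\mathrm{MDP}_1$, share $S\ge2$ states, $A\ge2$ actions, an initial distribution and a discount factor $\gamma<1$. Each has its own transition kernel and its own, possibly random, rewards in $[-1,1]$. Let $H=1/(1-\gamma)$.

A *policy* maps state-action histories to distributions over actions, and is not told which MDP it is in. We write $v_j(\rho)\in[-1,1]$ for $(1-\gamma)$ times the expected discounted return of $\rho$ in $\mathrm{MDP}_j$. To pass to unnormalized values, replace $\epsilon$ and $\zeta$ by $\epsilon/H$ and $\zeta/H$.

A *mixture* draws one of finitely many policies at the start of an episode. The probability of a trajectory is a policy factor times an MDP factor. Hence a mixture is equivalent to a single policy, the same one in every MDP, and values are affine under mixing.

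### 2.2 Problem Statement

The problem, which is (8) in KD, is

$$\mathrm{OPT}=\inf_\rho\ v_1(\rho)\quad\text{s.t.}\quad l\le v_0(\rho)\le h. \tag{1}$$

A policy or mixture is *feasible* if its value satisfies the constraint. Let $I_\sigma=[l+\sigma,h-\sigma]$. The learner is given $\zeta\in(0,1]$ and a stationary policy $\rho_0$ with $v_0(\rho_0)\in I_\zeta$. It may run episodes in either MDP, and we count the transitions it observes.

Throughout, $\epsilon,\delta\in(0,1)$. The notation $\tilde O$ hides polylogarithmic factors in the parameters and $1/\delta$. Running time counts arithmetic operations.

## 3 Value Estimation with Aborted Episodes

### 3.1 The Aborted Empirical Model

After choosing each action, the learner tosses a coin. With probability $\gamma$ it continues from the next state. Otherwise it observes the reward $r$ and stops with a sign $Y\in\{\pm1\}$ of conditional mean $r$. The expected episode length is $H$, and $\mathbb E Y=v_j(\rho)$.

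An episode thus passes through *cells*: a start cell, followed by cells $(s,a,\mathrm{go})$ and finally a cell $(s,a,\mathrm{stop})$. There are at most $3SA$ cells in each MDP. At cell $x$, an outcome (a state or a sign) is drawn from a fixed law $p_j(\cdot|x)$ on at most $S$ points.

Let $n_j(x)$ be the number of past draws at $x$, and let $\hat p_j(\cdot|x)$ be their empirical law. For a logarithmic factor $\iota$ fixed below, set

$$b_j(x)=\min\{1,\ S\iota/n_j(x)\},$$

with $b_j(x)=1$ if $n_j(x)=0$.

The *aborted empirical model* $\hat{\mathbb P}_j$ works as follows. On entering $x$, the episode is aborted with probability $b_j(x)$, and then $Y=0$. Otherwise the outcome is drawn from $\hat p_j(\cdot|x)$. Define

$$\hat v_j(\rho)=\hat{\mathbb E}_jY,\qquad \hat u_j(\rho)=\hat{\mathbb P}_j(\text{abort}),\qquad \hat u=\hat u_0+\hat u_1 .$$

These quantities are affine under mixing. Real episodes are never aborted.

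Let $W_j^-$ and $W_j^+$ be the minimal and maximal normalized state values of $\mathrm{MDP}_j$. We extend both to signs by $W(Y)=Y$. Let $m_j=\min_\rho v_j(\rho)$ and $M_j=\max_\rho v_j(\rho)$. These objects are used only in the analysis.

**Definition 3.1.** *The estimates are accurate if, for both $j$ and every cell with $b=b_j(x)<1$, the laws $p=p_j(\cdot|x)$ and $\hat p=\hat p_j(\cdot|x)$ satisfy*

$$\mathrm{KL}(\hat p\|p)\le b,\qquad |(\hat p-p)W_j^\pm|\le\sqrt{2b\operatorname{Var}_p(W_j^\pm)/S}+2b/S. \tag{2}$$

The next bound is the key to our rate.

**Proposition 3.2.** *If the estimates are accurate, then every policy satisfies*

$$|\hat v_j-v_j|\le 8\sqrt{2\hat u_j/S}+8\sqrt{\hat u_j\min\{v_j-m_j,\ M_j-v_j\}}+49\hat u_j\le65\sqrt{\hat u_j}. \tag{3}$$

*(Proof in Appendix B.1)*

To see why this helps, note that errors in $v_0$ are costly only if the feasible interval lies close to $m_0$ or $M_0$. Otherwise they can be repaired by a little mixing. In the costly case, the second term of (3) is small. The first term remains, but it has gained a factor $1/\sqrt S$.

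### 3.2 Exploration and Planning

Fix $\kappa\in(0,1)$. Let $\iota=C_0\ln(SAH/(\kappa\delta))$ for a sufficiently large absolute constant $C_0$. A *round* consists of choosing a policy with $\hat u\ge\kappa$, running it once in each MDP, and updating the estimates.

**Proposition 3.3.** *Let $R=\lceil400S^2A\iota^2/\kappa\rceil$ and $N=\lceil4RH\rceil$. For any adaptive choice of rounds, the following hold with probability at least $1-\delta/2$: the estimates are always accurate, fewer than $R$ rounds occur, and at most $N$ transitions are observed in each MDP. (Proof in Appendix B.2)*

**Proposition 3.4.** *Let $\Phi=(\hat v_0,\hat v_1,\hat u)$. In time polynomial in $S,A,H,1/\kappa$, one can compute a list $\mathcal L$ of finite-memory policies, together with their vectors $\Phi$, with the following property. For every policy $\rho$, some mixture $\rho'$ of $\mathcal L$ has $\|\Phi(\rho)-\Phi(\rho')\|_\infty\le\kappa$. (Proof in Appendix B.3)*

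## 4 Externally Constrained Learning

### 4.1 Learning Globally Optimal Policies

Set

$$\kappa=10^{-9}\min\{S\epsilon^2\zeta^2,\ \epsilon^2\zeta,\ \zeta^2\},\qquad \omega_0=\epsilon\zeta/100 .$$

**Algorithm 1**

1. *Explore.* If $\hat u(\rho_0)\ge\kappa$, play a round with $\rho_0$ and repeat this step. Otherwise compute $\mathcal L$. If some mixture of $\mathcal L$ has $\hat v_0\in I_{\zeta/4}$ and $\kappa\le\hat u\le3\kappa$, play a round with it and repeat this step. If none does, freeze the estimates and $\mathcal L$.
2. *Propose.* For each $\sigma\in\{\omega_0,2\omega_0,4\omega_0,\dots\}$ with $\sigma\le\zeta/4$, let $\rho_\sigma$ minimize $\hat v_1$ over mixtures of $\mathcal L$ with $\hat v_0\in I_\sigma$ and $\hat u\le5\kappa$. Skip $\sigma$ if there is no such mixture.
3. *Test.* Estimate $v_0(\rho_0)$ and each $v_0(\frac12\rho_\sigma+\frac12\rho_0)$ within $\omega_0/3$ by Monte Carlo. This gives an estimate of $v_0(\rho_\sigma)$ within $\omega_0$. Return $\rho_\sigma$ for the smallest $\sigma$ whose estimate lies in $I_{\omega_0}$.

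Each search over mixtures is a linear program with a constant number of constraints besides nonnegativity.

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 1 executes only feasible policies and returns a feasible policy $\hat\rho$ with $v_1(\hat\rho)\le\mathrm{OPT}+\epsilon$. It uses*

$$\tilde O\Big(\frac{HSA}{\zeta^2\epsilon^2}+\frac{HS^2A}{\zeta\epsilon^2}+\frac{HS^2A}{\zeta^2}\Big) \tag{4}$$

*transitions and time polynomial in $S,A,H,1/\epsilon,1/\zeta,\ln(1/\delta)$. (Proof in Appendix B.4)*

The third term is dominated by the second when $\epsilon\le\sqrt\zeta$. The infimum in (1) ranges over all policies. Thus $\hat\rho$ is, up to $\epsilon$, at least as good as every KKT point of every parameterization.

### 4.2 Learning within a Parameterized Class

Suppose now that only stationary policies $\rho_\psi$, $\psi\in\mathbb R^d$, may be executed. We use conditions (2)–(4) of KD's Proposition 4.2, in the quantitative form in which their proof uses them:

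- The first and second derivatives of $\log\rho_\psi(a|s)$ have norm at most $G$.
- A point $\psi_0$ with $v_0(\psi_0)\in I_\zeta$ is given.
- $\|\nabla v_0(\psi)\|\ge q>0$ whenever $v_0(\psi)\in[l,h]\setminus I_\zeta$.

For $\lambda\in(0,1]$, let $\varphi(t)=-\lambda\ln(t-l)-\lambda\ln(h-t)$. The barrier gradient is $g_\psi=\nabla v_1+\varphi'(v_0)\nabla v_0$. A feasible $\psi$ is an *$\epsilon$-KKT point* if there are $y_l,y_h\ge0$ with

$$\|\nabla v_1+(y_h-y_l)\nabla v_0\|\le\epsilon,\qquad y_l(v_0-l)\le\epsilon,\qquad y_h(h-v_0)\le\epsilon .$$

**Theorem 4.2.** *Under these conditions, there is an algorithm that, with probability at least $1-\delta$, executes only strictly feasible policies $\rho_\psi$ and achieves either of the following, as desired:*

*(a) it finds an $\epsilon$-KKT point from $\tilde O(CS^2A/\epsilon^2)$ episodes;*

*(b) it finds a strictly feasible $\psi$ with $\|g_\psi\|\le\epsilon$ from $\tilde O(CS^2A/(\epsilon\lambda)^2)$ episodes.*

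*Here $C$ is polynomial in $G,H,1/q,1/\zeta$ and independent of $d$. The algorithm uses polynomially many arithmetic operations and evaluations of $\rho_\psi$ and $\nabla\rho_\psi$. (Proof in Appendix B.5)*

Part (a) does not conflict with the $\Omega(\epsilon^{-3})$ bound of Paczolay et al. (2026), which concerns black-box feedback without observed trajectories.

## 5 Lower Bounds

The next bound applies even if the learner knows $\mathrm{MDP}_1$ and all rewards, and may sample any state-action pair without regard to feasibility.

**Theorem 5.1.** *There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $H\ge2\log_2S$, $\zeta\le1/64$ and $\epsilon\le c/\ln S$. Suppose a learner observes at most $N$ transitions and, on every instance, returns a feasible policy with $v_1\le\mathrm{OPT}+\epsilon$ with probability at least $0.9$. Then*

$$N\ge c\Big(\frac{HSA}{\zeta^2\epsilon^2}+\frac{HS^2A}{\zeta\epsilon^2\ln S}\Big).$$

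*The same holds if $\mathrm{OPT}$ is taken over deterministic stationary policies only. (Proof in Appendix B.6)*

In this parameter range, Theorems 4.1 and 5.1 determine the minimax sample complexity up to logarithmic factors for all $\epsilon\le\sqrt\zeta$. Finally, we explain why Algorithm 1 uses policies with memory.

**Proposition 5.2.** *It is NP-hard to find a feasible stationary policy within $\epsilon$ of the best feasible stationary policy. This holds even if both MDPs are known, $A=2$, $\gamma=1/2$, and $1/\epsilon$ and $1/\zeta$ are polynomial in $S$. (Proof in Appendix B.7)*

## 6 Conclusion

Externally constrained RL in finite MDPs can be solved globally in polynomial time, with every executed policy feasible. Its minimax sample complexity is that of an ordinary constrained MDP plus a term that is quadratic in $S$ but only linear in $1/\zeta$. We have not determined whether the last term of (4) is needed when $\epsilon>\sqrt\zeta$. Like KD's convergence result, ours assume observable states.

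## References

- Azar, Munos & Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Cai & Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Domingues, Ménard, Kaufmann & Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Huang, Yang & Liang (2023). Safe exploration incurs nearly no additional sample complexity for reward-free RL. *ICLR*.
- Kazari & Dán. Bayesian robust cooperative multi-agent reinforcement learning against unknown adversaries.
- Kearns & Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Kwon, Efroni, Caramanis & Mannor (2021). RL for latent MDPs: regret guarantees and a lower bound. *NeurIPS*.
- Lepski, Nemirovski & Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
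- Liu, Li & Yang (2026). Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076.
- Liu, Zhou, Kalathil, Kumar & Tian (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*.
- Ménard et al. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Paczolay, Papini, Metelli, Harmati & Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Raskin & Sankur (2014). Multiple-environment Markov decision processes. arXiv:1405.4733.
- Steimle, Kaufman & Denton (2021). Multi-model Markov decision processes. *IISE Transactions*.
- Usmanova, As, Kamgarpour & Krause (2024). Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR*.
- Usmanova & Levy (2025). Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349.
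- Vaswani, Yang & Szepesvári (2022). Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*.
- Zhou, Wang & Du (2023). Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. *ICML*.

# Appendix

## A Related Work

The abort probability is a soft version of the escape probability of Kearns & Singh (2002). Uncertainty measures of order $S/n$, with KL confidence sets, follow Ménard et al. (2021). Concentration along an optimal value function and the summation of variances come from Azar et al. (2013). Zhou et al. (2023) sum variances for history-dependent policies. Falling back on a safe baseline is due to Liu et al. (2021), among others. Huang et al. (2023) mix with the baseline to bound the uncertainty of other policies, as we do.

Policies shared by several MDPs, and hardness results related to Proposition 5.2, appear in Raskin & Sankur (2014) and Steimle et al. (2021). Proposition 3.4 uses routine rounding and scalarization, and we claim no novelty for it.

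The lower bound uses a tree as in Domingues et al. (2021), and moment matching as in Lepski et al. (1999) and Cai & Low (2011). Its first term is the rate of Vaswani et al. (2022), reproved here for a learner that is given $\rho_0$. The main new ingredients are the bound (3), its use in choosing the constraint margin, and the construction that yields the $S^2A/\zeta$ term.

## B Proofs

### B.1 Proof of Proposition 3.2

Fix $j$ and $\rho$, and drop them from the notation. View an episode as a sequence of moves: action choices, coin tosses, abort decisions and draws. The expected number of moves is finite. Since an episode is aborted at most once,

$$\hat{\mathbb E}\sum_{\text{draws}}b(x)\le\hat{\mathbb E}\sum_{\text{cells entered}}b(x)=\hat u. \tag{5}$$

For a partial episode that has not been aborted, let $U$ be the expected final sign when $\rho$ continues it in the true MDP. Let $W$ be the minimum of this expectation over all continuation policies. Just after a draw, $W$ equals $W^-$ evaluated at the outcome. Put

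$$Z^{(1)}=1-W,\qquad Z^{(2)}=U-W,\qquad\text{so that}\quad U=1-Z^{(1)}+Z^{(2)} .$$

Both $Z^{(i)}$ lie in $[0,2]$. In the true MDP, their conditional drift is nonpositive at action choices and zero at coin tosses and draws. After an abort, set $U$ and both $Z^{(i)}$ to zero.

**One draw.** Let $Z$ be either process. At a draw, regard its next value as a function $f$ of the outcome. Set $\xi=(\hat p-p)f$ and $\hat\sigma^2=\operatorname{Var}_{\hat p}f$. We claim that

$$|\xi|\le2\sqrt{\theta b\hat\sigma^2}+4b,\qquad \theta=1/S\ \text{ for }Z^{(1)},\qquad\theta=1\ \text{ for }Z^{(2)}. \tag{6}$$

Let $\bar f=f-\hat pf$, so $|\bar f|\le2$. By (2), $\sum(\sqrt p-\sqrt{\hat p})^2\le\mathrm{KL}(\hat p\|p)\le b$. The identity

$$p-\hat p=2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2$$

and Cauchy–Schwarz give $|\xi|=|(p-\hat p)\bar f|\le2\sqrt{b\hat\sigma^2}+2b$. This proves (6) for $Z^{(2)}$.

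Next, $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$ gives $\operatorname{Var}_pf\le p\bar f^2\le2\hat\sigma^2+8b$. For $Z^{(1)}$, the second part of (2) therefore yields

$$|\xi|\le2\sqrt{b\hat\sigma^2/S}+4b/\sqrt S+2b/S .$$

This implies (6), because $S\ge2$.

**Summing over draws.** Let $\Xi=\hat{\mathbb E}\sum|\xi|<\infty$, and let $Z_0$ be the initial value of $Z$. The function $\chi(z)=4z-z^2$ is nonnegative, concave, increasing and $4$-Lipschitz on $[0,2]$. Under $\hat{\mathbb P}$, the process $\chi(Z)$ thus has nonpositive drift at all moves other than draws. At a draw, its next conditional mean is

$$\chi(Z+\xi)-\hat\sigma^2\le\chi(Z)+4|\xi|-\hat\sigma^2 .$$

Summing gives $\hat{\mathbb E}\sum\hat\sigma^2\le4(Z_0+\Xi)$. By (5), (6) and Cauchy–Schwarz,

$$\Xi\le4\sqrt{\theta\hat u(Z_0+\Xi)}+4\hat u\le4\sqrt{\theta\hat uZ_0}+\Xi/2+12\hat u .$$

Hence $\Xi\le8\sqrt{\theta\hat uZ_0}+24\hat u$.

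**Conclusion.** Under $\hat{\mathbb P}$, the process $U$ starts at $v$ and ends at $Y$. Its drift is $\xi^{(2)}-\xi^{(1)}$ at draws, at most $b(x)$ in absolute value at abort decisions, and zero otherwise. Thus $|\hat v-v|\le\Xi^{(1)}+\Xi^{(2)}+\hat u$.

Since $Z_0^{(1)}\le2$ and $Z_0^{(2)}=v-m$, we obtain the first inequality of (3) with $v-m$ in place of the minimum. Negating all signs gives it with $M-v$. The second inequality holds because $2/S$, $\hat u$ and the minimum are all at most one. ∎

### B.2 Proof of Proposition 3.3

Let $\tilde{\mathbb P}_j$ be the aborted model that draws from $p_j$ instead of $\hat p_j$. Let $u_j$ be its abort probability.

**Lemma B.1.** *If the estimates are accurate, then every policy satisfies $\mathrm{KL}(\hat{\mathbb P}_j\|\tilde{\mathbb P}_j)\le\hat u_j$ and $e^{-2}\hat u_j\le u_j\le4\hat u_j$.*

*Proof.* The two models differ only at draws, so the first claim follows from the chain rule, (2) and (5). If $\hat u_j=0$, the two laws coincide. Otherwise, data processing applied to the abort event gives

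$$\hat u_j\ge\hat u_j\ln(\hat u_j/u_j)+u_j-\hat u_j .$$

Thus $r=u_j/\hat u_j$ satisfies $r-\ln r\le2$, which forces $e^{-2}\le r\le4$. ∎

It suffices to consider the first $R$ rounds. We exclude three bad events.

**Inaccurate estimates.** Draw in advance an i.i.d. sequence of outcomes for each cell of each MDP, and consider its first $n\le N$ terms. By the method of types, $\mathrm{KL}(\hat p\|p)>S\iota/n$ has probability at most $(n+1)^Se^{-S\iota}\le(N+1)e^{-\iota}$. By Bernstein's inequality, each of the other two conditions in (2) fails with probability at most $2e^{-\iota}$. The total over cells and $n$ is at most $6SAN(N+5)e^{-\iota}$.

**Long episodes.** The total length of $R$ episodes exceeds $N$ only if a $\mathrm{Bin}(N,1/H)$ variable is below $R$. By a Chernoff bound, this has probability at most $e^{-R}\le e^{-\iota}$ for each MDP.

**Too many rounds.** Let $X_k$ be the minimum of $1$ and the sum of $b_j(x)$ over all visits in both episodes of round $k$. If the estimates are accurate at the start of that round, Lemma B.1 gives

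$$\mathbb E[X_k\mid\text{past}]\ge\max_ju_j\ge\kappa/(2e^2)\ge\kappa/15 .$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\kappa/30-X_k)$ is a supermartingale when stopped at termination or at the first inaccuracy.

A cell with previous count $n\ge1$ that receives $n'$ visits in round $k$ contributes to $X_k$ at most

$$\min\{1,S\iota n'/n\}\le S\iota\log_2(1+n'/n).$$

In the round of its first visit, it contributes at most $1$. If no count exceeds $N$, these bounds telescope to

$$\sum_kX_k\le6SA(1+S\iota\log_2N)\le12S^2A\iota^2 .$$

By Markov's inequality, the probability that $R$ rounds are completed outside the first two bad events is at most $\exp(12S^2A\iota^2-R\kappa/30)\le e^{-\iota}$.

For large $C_0$, we have $\iota\ge\log_2(N+1)$, as used above, and $(6SAN(N+5)+3)e^{-\iota}\le\delta/2$. ∎

### B.3 Proof of Proposition 3.4

Fix a unit vector $c\in\mathbb R^3$. Up to an additive constant, $c\cdot\Phi(\rho)$ equals

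$$\sum_{j=0}^1\sum_{t\ge0}\ \sum_{s_{0:t},a_{0:t}}\Big[\prod_{i\le t}\rho(a_i|s_{0:i},a_{0:i-1})\Big]\Big[k_j(s_0)\prod_{i<t}k_j(s_{i+1}|s_i,a_i)\Big]c_j(s_t,a_t).$$

Here $k_j$ gives the probability under $\hat{\mathbb P}_j$ of reaching the next state without stopping or aborting. Its transition rows have mass at most $\gamma$. The number $c_j(s,a)\in[-1,1]$ is the expected payoff from stopping or aborting right after $(s,a)$.

Let $\eta=\kappa/20$, $T=\lceil H\ln(H/\eta)\rceil$ and $\tau=\eta/T^2$. Dropping the terms with $t\ge T$ costs at most $\eta$ for each $j$. Round the entries of $k_j$ below $\tau/S$ to zero, and round the others down to integer powers of $1-\tau$. Each row loses mass at most $2\tau$. Each remaining term $t$ therefore changes by at most $2\tau T$. The total error is at most $6\eta$ for every policy.

The second bracket is now $(1-\tau)^{i_j}$, where $i_j$ is either $\infty$ or an integer between $0$ and $T\lceil\ln(S/\tau)/\tau\rceil$. Each transition adds a known amount to $i_j$. Backward induction on $(t,s,i_0,i_1)$, maximizing over actions and summing over next states, thus maximizes the rounded objective exactly in polynomial time. Let the resulting policy play a fixed action from time $T$ on. It is $12\eta$-optimal for $c\cdot\Phi$. It has polynomially many memory states, so its vector $\Phi$ is obtained by solving linear systems of polynomial size.

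Let $\mathcal L$ contain these policies for all $c$ in an $\eta$-net of the unit sphere of size $O(\eta^{-2})$. Since $\|\Phi\|\le\sqrt6$, every policy $\rho$ and every unit vector $c$ satisfy

$$c\cdot\Phi(\rho)\le\max_{\rho'\in\mathcal L}c\cdot\Phi(\rho')+(12+2\sqrt6)\eta .$$

By separation, $\Phi(\rho)$ is within distance $\kappa$ of the convex hull of $\Phi(\mathcal L)$. ∎

### B.4 Proof of Theorem 4.1

Step 3 makes $O(\ln(2/\epsilon))$ estimates, each from $O(\iota/\omega_0^2)$ episodes. By Hoeffding's inequality and the length bound in B.2, with probability at least $1-\delta/2$ they all have the stated accuracy and use $\tilde O(H/\omega_0^2)$ transitions. We work on the intersection of this event with that of Proposition 3.3. The sample bound (4) and the time bound follow. The algorithm can be halted if it exceeds either budget.

**Estimation errors.** Define

$$\Delta=\min\{h-m_0,\ M_0-l,\ 1\}\ge\zeta,\qquad\omega=\min\{\epsilon\Delta,\zeta\}/100 .$$

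Then $\kappa\le\omega_0\le\omega$. For any policy with $\hat u\le5\kappa$, the second bound in (3) gives

$$|\hat v_j-v_j|\le65\sqrt{5\kappa}\le\min\{\epsilon,\zeta\}/100,\qquad j=0,1. \tag{7}$$

If also $v_0\in[l-\zeta,h+\zeta]$, then $\min\{v_0-m_0,M_0-v_0\}\le2\Delta$. The first bound in (3) is then at most

$$8\sqrt{10\kappa/S}+8\sqrt{10\kappa\Delta}+245\kappa\le\epsilon\Delta/100,$$

where we used $\zeta\le\Delta$. Together with (7), this shows that such policies satisfy

$$|\hat v_0-v_0|\le\omega. \tag{8}$$

**Feasibility.** By (7), every policy played in Step 1 is feasible, and every candidate has $v_0(\rho_\sigma)\in[l-\zeta/100,h+\zeta/100]$. Its equal mixture with $\rho_0$ is therefore feasible. A candidate that passes the test in Step 3 is itself feasible.

**After Step 1, every feasible policy has $\hat u\le4\kappa$.** Suppose a feasible $\rho$ has $\hat u(\rho)>4\kappa$. Since $\hat u(\rho_0)<\kappa$, some mixture $t\rho+(1-t)\rho_0$ with $t<1/2$ has $\hat u=2\kappa$. This mixture has $v_0\in I_{\zeta/2}$. By (7) and Proposition 3.4, some mixture of $\mathcal L$ then has $\hat v_0\in I_{\zeta/4}$ and $\hat u\in[\kappa,3\kappa]$. This contradicts the termination of Step 1.

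**Optimality.** Let $\rho$ be any feasible policy. We first construct $\rho'$ with

$$v_0(\rho')\in I_{8\omega},\qquad v_1(\rho')\le v_1(\rho)+16\omega/\Delta .$$

If $v_0(\rho)\in I_{8\omega}$, take $\rho'=\rho$. If $v_0(\rho)>h-8\omega$, mix $\rho$ with a minimizer of $v_0$ so that the value becomes $h-8\omega$. This is possible because $m_0\le h-\zeta$. The required weight on the minimizer is

$$\frac{v_0(\rho)-h+8\omega}{v_0(\rho)-m_0}\le\frac{8\omega}{h-m_0}\le\frac{8\omega}{\Delta},$$

and $v_1$ changes by at most twice this weight. The case $v_0(\rho)<l+8\omega$ is symmetric.

The policy $\rho'$ is feasible, so $\hat u(\rho')\le4\kappa$. By (8) and Proposition 3.4, some mixture $\rho''$ of $\mathcal L$ has

$$\hat u(\rho'')\le5\kappa,\qquad\hat v_0(\rho'')\in I_{6\omega},\qquad\hat v_1(\rho'')\le\hat v_1(\rho')+\kappa .$$

The grid in Step 2 contains some $\sigma^*\in[3\omega,6\omega]$. The mixture $\rho''$ is admissible for $\sigma^*$, so $\rho_{\sigma^*}$ exists. By (8), $v_0(\rho_{\sigma^*})\in I_{2\omega}$, so this candidate passes the test.

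The output therefore has $\sigma\le\sigma^*$, and hence $\hat v_1(\hat\rho)\le\hat v_1(\rho'')$. Applying (7) twice,

$$v_1(\hat\rho)\le v_1(\rho)+16\omega/\Delta+\kappa+\epsilon/50\le v_1(\rho)+\epsilon .$$

Taking the infimum over feasible $\rho$ completes the proof. ∎

### B.5 Proof of Theorem 4.2

We work on the event of Proposition 3.3, with $\kappa$ chosen below.

**Derivative bounds.** Let $T$ be the number of actions in an episode. In each of the three models, $\mathbb ET\le H$ and $\mathbb ET^2\le2H^2$. The likelihood-ratio formulas then bound the gradients and Hessians of $v_j$, $\hat v_j$ and $\hat u$ by $B=4(1+G)^2H^2$.

Let $X=Y\sum_t\nabla\log\rho_\psi(a_t|s_t)$. Its second moment is at most $2G^2H^2$ in each model. We have $\nabla v_j=\mathbb E_jX$ and $\nabla\hat v_j=\hat{\mathbb E}_jX$. Coupling a true episode with its aborted version, and using Lemma B.1,

$$\|\mathbb E_jX-\tilde{\mathbb E}_jX\|\le\sqrt{2G^2H^2u_j}\le GH\sqrt{8\hat u_j}.$$

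The same lemma gives $\sum(\tilde{\mathbb P}_j^{1/2}-\hat{\mathbb P}_j^{1/2})^2\le\hat u_j$, where the sum is over episodes. By Cauchy–Schwarz, $\|\tilde{\mathbb E}_jX-\hat{\mathbb E}_jX\|\le GH\sqrt{8\hat u_j}$.

Together with (3), this shows that whenever $\hat u\le2\kappa$, both values and both gradients are estimated within $\omega:=100B\sqrt\kappa$.

**The algorithm.** Let $\Lambda=8B/q+4/\zeta$, and define $r$ by $\varphi'(h-r)=\Lambda$. Then $\lambda/r=\Lambda+\lambda/(h-l-r)$ and $h-l-r\ge\zeta$, so

$$\lambda/(2\Lambda)\le r\le\lambda/\Lambda\le\zeta/4 .$$

We will choose $\kappa$ so that $\omega\le\lambda/(8\Lambda)$. This implies $\omega\le\min\{r/4,q/2\}$.

Let $\bar\varphi$ equal $\varphi$ on $I_r$, and continue it linearly with slopes $\pm\Lambda$. The function $\hat F=\hat v_1+\bar\varphi(\hat v_0)$ has range of length at most $4\Lambda$. Its gradient has norm at most $2B\Lambda$ and is $(10B^2\Lambda^2/\lambda)$-Lipschitz.

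Run gradient descent on $\hat F$ from $\psi_0$ with step size $\alpha=\kappa/(2B^2\Lambda)$. At each iterate, proceed as follows.

- If $\hat u\ge\kappa$, play a round with this iterate and restart from $\psi_0$.
- Otherwise, if $\|\nabla\hat F\|\le\epsilon/2$, return the iterate.
- Otherwise, take a gradient step.

All required quantities are computed from linear systems. Since $\alpha\le\lambda^2/(10^6B^4\Lambda^3)$, the descent lemma bounds each run by $O(\Lambda/(\alpha\epsilon^2))$ steps. Proposition 3.3 bounds the number of rounds by $\tilde O(S^2A/\kappa)$.

**Feasibility.** A round at $\psi_0$ is strictly feasible. In a run with $\hat u(\psi_0)<\kappa$, we claim that every iterate has $\hat u\le2\kappa$ and $\hat v_0\in I_{r/2}$. This gives $v_0\in I_{r/4}$.

The claim holds at $\psi_0$. A step is taken only when $\hat u<\kappa$, and it changes $\hat u$ and $\hat v_0$ by at most $2\alpha B^2\Lambda=\kappa\le r/2$. So it remains to treat steps taken from $\hat v_0\in I_{r/2}\setminus I_r$.

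By symmetry, suppose $\hat v_0>h-r$. Then $v_0\in(h-\zeta,h)$, so $\|\nabla\hat v_0\|\ge q/2$ and

$$\langle\nabla\hat F,\nabla\hat v_0\rangle\ge(\Lambda q/2-B)\|\nabla\hat v_0\|\ge3B\|\nabla\hat v_0\|. \tag{9}$$

The increment of $\hat v_0$ is thus at most $-\frac32\alpha Bq+2\alpha^2B^3\Lambda^2$. This is negative because $q\ge8B/\Lambda$. The claim follows.

**The output.** By (9), $\|\nabla\hat F\|\ge3B$ whenever $\hat v_0\notin I_r$. Hence the output has $\hat v_0\in I_r$. Set $y_l=\lambda/(\hat v_0-l)$ and $y_h=\lambda/(h-\hat v_0)$. Both are at most $2\Lambda$, and $y_h-y_l=\varphi'(\hat v_0)\in[-\Lambda,\Lambda]$. Therefore

$$\|\nabla v_1+(y_h-y_l)\nabla v_0\|\le\epsilon/2+2\Lambda\omega,\qquad \max\{y_l(v_0-l),\,y_h(h-v_0)\}\le\lambda+2\Lambda\omega .$$

Taking $\lambda=\epsilon/2$ and $\omega=\lambda/(8\Lambda)$ proves (a).

For (b), note that $\varphi''\le32\Lambda^2/\lambda$ on $I_{r/2}$. Thus

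$$\|g_\psi\|\le\epsilon/2+2\Lambda\omega+32B\Lambda^2\omega/\lambda ,$$

which is at most $\epsilon$ for $\omega=\epsilon\lambda/(100B\Lambda^2)$. ∎

### B.6 Proof of Theorem 5.1

**The instances.** Let $D=\lfloor\log_2S\rfloor-3$, $n=\lfloor S/4\rfloor$ and $\beta=16\zeta\le1/4$. The states are a binary tree of depth $D$, the $2n$ *signals* $(i,\pm)$, and three absorbing states $\oplus,\ominus,\circ$. Unreachable states pad the total to $S$.

Both MDPs start at the root. Action 1 moves left and all other actions move right. A leaf-action pair is an *arm*, and there are $K\ge SA/16$ arms. Playing an arm keeps the state unchanged with probability $\gamma$. Otherwise the arm *fires*. At a signal, action 1 (*accept*) leads to $\oplus$ and all other actions lead to $\circ$. The only nonzero rewards are

$$r_1(\oplus)=-1,\qquad r_0(\oplus)=1,\qquad r_0(\ominus)=-1 .$$

In $\mathrm{MDP}_1$, firing leads to a uniformly random signal. In $\mathrm{MDP}_0$, arm $k$ has parameters $z_k\in[-\frac12,\frac12]^n$ and $d_k\in[0,\frac14]$. Firing it leads to

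$$(i,\pm)\ \text{ w.p. }\frac{\beta(1\pm z_{k,i})}{2n},\qquad\oplus\ \text{ w.p. }\frac{1-\beta-d_k}2,\qquad\ominus\ \text{ w.p. }\frac{1-\beta+d_k}2 .$$

Let $\tau$ be the time of arrival at the state following the firing. Its law is the same for all policies and both MDPs, and

$$w:=\mathbb E\gamma^{\tau+1}=\gamma^{D+2}/(1+\gamma)\ge1/4 .$$

For a level $y\in[0,\frac12]$, set $l=-1$ and $h=\beta w(1-y)/2\ge\zeta$. Let $\rho_0$ be a fixed stationary policy that never accepts. Then $v_0(\rho_0)\in[-\frac14,0]\subset I_\zeta$.

**Reduction to testing.** Write $|z|=\frac1n\sum_i|z_i|$ and $y_k=|z_k|+2d_k/(\beta\gamma)$. Fix any policy. Its history before the firing has the same law in both MDPs. Let

$$w_k=\mathbb E\big[\gamma^{\tau+1}\mathbf 1\{k\text{ fires}\}\big],\qquad\text{so that}\quad\sum_kw_k=w .$$

Let $f_k(i,\pm)\in[0,w_k]$ be the same expectation with one more factor, the probability of accepting if that history is followed by $(i,\pm)$. Put $F=\frac1{2n}\sum_{k,i,\pm}f_k(i,\pm)$. Then $v_1=-F$ and

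$$v_0=\frac\beta{2n}\sum_{k,i,\pm}f_k(i,\pm)(1\pm z_{k,i})-\sum_k\frac{w_kd_k}\gamma\ \ge\ \beta\Big(F-\frac w2\max_ky_k\Big). \tag{10}$$

Call an instance *low* if all $y_k\le y-10\epsilon$. By (10), every feasible policy then has $F\le w/2-5w\epsilon<w/2-\epsilon$.

Call it *high* if some $y_k\ge y$. Consider the deterministic stationary policy that plays this arm and accepts exactly one signal of each pair, a least likely one in $\mathrm{MDP}_0$. It has $F=w/2$ and $v_0=\beta w(1-y_k)/2\le h$, so it is feasible.

Since $\mathrm{MDP}_1$ is fixed, $F$ depends on the output policy alone. The test $F\ge w/2-\epsilon$ thus distinguishes low from high instances with error at most $0.1$. Consequently, the laws of the learner's run under a prior on low instances and a prior on high instances, at the same level $y$, are at total variation distance at least $0.8$.

**First term.** Let $y=10\epsilon$ and set all $z_k=0$. The instance with all $d_k=0$ is low. In it, some arm $k$ is sampled at most $N/K$ times in expectation. Setting $d_k=5\beta\gamma\epsilon$ for this arm gives a high instance.

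One sample of arm $k$ contributes KL divergence

$$-\frac{1-\beta}{2H}\ln\Big(1-\frac{d_k^2}{(1-\beta)^2}\Big)\le\frac{2d_k^2}H .$$

The chain rule and Pinsker's inequality give $N\ge0.64KH/d_k^2=\Omega(HSA/(\zeta\epsilon)^2)$.

**Second term.** Set all $d_k=0$. We use Lemma 1 of Cai & Low (2011), together with Bernstein's theorem that the best degree-$L$ uniform approximation of $|t|$ on $[-1,1]$ has error $\Theta(1/L)$. They give an absolute constant $c_*>0$ such that, for every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and

$$a_1-a_0\ge c_*/L,\qquad\text{where }a_i=\int|t|\,d\nu_i .$$

Take $L=2\lceil\log_2n\rceil$, $\eta=20L\epsilon/c_*$ and $y=\eta a_1-5\epsilon$. For small $c$, we have $\eta\le1/2$ and $y\in[0,\frac12]$.

Let $Q_i$ be the law of $\eta$ times a vector of $n$ independent draws from $\nu_i$. By Chebyshev's inequality, $\big||z|-\eta a_i\big|>5\epsilon$ has $Q_i$-probability at most $16L^2/(c_*^2n)$. This is at most $0.01$ for large $S_0$. Let $Q_i'$ be $Q_i$ conditioned on the complementary event.

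Drawing all $z_k$ independently from $Q_0'$ gives a low instance. Call this the null prior. Drawing one chosen $z_k$ from $Q_1'$ instead gives a high instance.

Let $J=\lfloor nL/(11\eta^2)\rfloor$. We compare the laws of $J$ signals from one arm under $Q_0$ and $Q_1$. The pair indices are uniform and independent of $z$. Condition on them, and let pair $i$ occur $J_i$ times. The signs of different pairs are then independent. Under $Q_s$, the signs $\sigma_1,\dots,\sigma_{J_i}$ of pair $i$ have density $\int\prod_r(1+\eta t\sigma_r)\,d\nu_s(t)$ with respect to the uniform law.

The Fourier coefficients of these two densities agree up to degree $L$, and differ by at most $2\eta^j$ in degree $j>L$. By Parseval's identity, their total variation distance is at most $\big(\sum_{j>L}\binom{J_i}j\eta^{2j}\big)^{1/2}$. Moreover,

$$\mathbb E\binom{J_i}j=\binom Jjn^{-j}\le\Big(\frac{eJ}{jn}\Big)^j .$$

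Summing over pairs and applying Jensen's inequality, the two laws of $J$ signals are at distance at most

$$n\Big(\sum_{j>L}4^{-j}\Big)^{1/2}\le n2^{-L}\le0.01 .$$

Under $Q_0'$ and $Q_1'$, the distance is therefore at most $0.03$.

Fix $k$, and couple the runs under the null prior and the $k$-th high prior. Use the same learner randomness and the same other arms. Also use the same non-signal outcomes and signal occurrences at arm $k$, whose law does not depend on $z_k$. Couple the first $J$ signals of arm $k$ optimally.

The runs agree unless those signals differ or the null run observes more than $J$ signals from arm $k$. The latter event must therefore have probability at least $0.8-0.03=0.77$.

This holds for every $k$, and each sample of $\mathrm{MDP}_0$ yields a signal with probability at most $\beta/H$. Hence $N\beta/H\ge0.77K(J+1)$, which gives

$$N=\Omega\Big(\frac{HKnL}{\beta\eta^2}\Big)=\Omega\Big(\frac{HS^2A}{\zeta\epsilon^2\ln S}\Big).$$

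The larger of the two lower bounds is at least half their sum. ∎

### B.7 Proof of Proposition 5.2

We reduce from Independent Set. Take a graph on $n$ vertices, none isolated, and a target size $k\ge1$. The states are the vertices and one absorbing state with zero reward. The initial vertex is uniform, and $\gamma=1/2$.

Action 2 pays nothing and leads to the absorbing state. In $\mathrm{MDP}_1$, action 1 pays $-1$ and leads to the absorbing state. In $\mathrm{MDP}_0$, it pays $1$ and leads to a uniformly random neighbor.

Let a stationary policy play action 1 at vertex $i$ with probability $x_i$. Put $X=\sum_ix_i$, and let $E$ be the sum of $x_ix_{i'}$ over all edges $\{i,i'\}$. Then

$$v_1=-\frac X{2n},\qquad v_0\ge\frac X{2n}+\frac E{2n^2},$$

and $v_0=X/(2n)$ when $x$ is the indicator of an independent set.

Set $l=-1$, $h=k/(2n)$ and $\epsilon=1/(8n^2)$. The policy $x=0$ has margin $\zeta=1/(2n)$.

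If an independent set of size $k$ exists, the returned policy has $v_1\le-h+\epsilon$. Conversely, any feasible stationary policy with $v_1\le-h+\epsilon$ has $X\ge k-2n\epsilon$ and $E\le2n^2\epsilon$. Select each vertex $i$ independently with probability $x_i$, and delete one endpoint of each selected edge. The result is an independent set of expected size at least $X-E>k-1$, so one of size $k$ exists. The value of the returned policy therefore decides the instance. ∎
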